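# A SHORT PROOF OF THE REGRET BOUNDS FOR ACCELERATED ONLINE CONVEX OPTIMIZATION WITH PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider online convex optimization in which each cost couples a window of decisions and the cost parameters are known only through inexact predictions. The paper *Online Convex Optimization with Prediction through Accelerated Gradient Descent* gives four dynamic regret bounds for this problem: for a projected and an accelerated gradient method, each with and without strong convexity.

We give a short, self-contained proof of these bounds, for the same algorithms and under the same assumptions. All four rates come from telescoping one inequality. The proof needs no inexact-oracle theory, no separate accelerated analysis for strong convexity, and no simulation theorem on graphs. It improves two of the stated constants and establishes two others that the original argument misses by a factor of two.

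## 1 INTRODUCTION

We consider a decision maker whose cost at time $t$ involves the decisions from time $t-a$ to time $t+b$. Li et al. (2021) and Li & Li (2020) showed, for switching costs, that look-ahead can be spent on running an offline gradient method. Anonymous (n.d.), henceforth *the source paper*, treats general windows and shows that acceleration survives prediction error. Its proof converts predictions into inexact oracles, analyzes two offline methods with these oracles, and transfers the results to the online setting through a theorem on asynchronous updates.

Our question is: *how little is needed to prove these bounds?* The updates never use function values, and regret is a difference of function values. We therefore estimate only differences, through one inequality for a projected step. Both algorithms are analyzed by choosing the two free points in that inequality.

### 1.1 SETUP

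Fix integers $a,b\ge0$. For $t\in[T]=\{1,\dots,T\}$, let $W_t=[t-a,t+b]\cap[T]$ and $\widetilde W_t=\{s:t\in W_s\}=[t-b,t+a]\cap[T]$. The total cost is

$$C(x;\theta)=\sum_{t=1}^T f_t(x_{W_t};\theta_t),\qquad x\in\mathcal X=\prod_{t=1}^T\mathcal X_t,$$

where each $\mathcal X_t\subset\mathbb R^{d_t}$ is compact and convex and each $\theta_t$ lies in a normed space. Write $F=C(\cdot\,;\theta^*)$ for the true cost and $x^*$ for a minimizer of $F$ on $\mathcal X$.

In round $t$, the decision maker knows an estimate $\widehat\theta^{(t)}$ of $\theta^*$ and the blocks $x_s^{(init)}$, $s\le t+k$, of a point $x^{(init)}\in\mathcal X$. It must then output $\overline x_t\in\mathcal X_t$. Its dynamic regret is $F(\overline x)-F(x^*)$.

### 1.2 MAIN RESULTS

**Assumption 1.1.** For all $s\in[T]$, $t\in W_s$, $x\in\mathcal X$ and parameters $\theta_s,\theta_s'$,

$$\Big\|\frac{\partial f_s}{\partial x_t}(x_{W_s};\theta_s)-\frac{\partial f_s}{\partial x_t}(x_{W_s};\theta'_s)\Big\|\le h_{s,t}\|\theta_s-\theta'_s\|.$$

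**Assumption 1.2.** $F$ is differentiable, and for a known $\kappa\in[0,1]$,

$$\frac\kappa2\|x-y\|^2\le F(x)-F(y)-\langle\nabla F(y),x-y\rangle\le\frac12\|x-y\|^2,\qquad x,y\in\mathcal X. \tag{1}$$

The source paper also assumes efficient projections onto $\mathcal X_t$, which matters only for running time. Its algorithms, online-PGM and online-AGM, are recalled in Section 3.1.

**Theorem 1.1.** *Let Assumptions 1.1 and 1.2 hold, and let $L\ge1$ be an integer with $(a+b)L\le k$. Both algorithms output $\overline x_t$ in round $t$ and satisfy the following bounds.*

- *For $\kappa=0$,*

$$F(\overline x)-F(x^*)\le\begin{cases}\dfrac{\mathcal R_0^2}{2L}+\dfrac{D_{\mathcal X}}{L}\displaystyle\sum_{l=1}^L\epsilon_l&\text{(online-PGM)}\\[3mm] \dfrac{2\mathcal R_0^2}{L^2}+\dfrac{4D_{\mathcal X}}{L^2}\displaystyle\sum_{l=1}^Ll^2\epsilon_l&\text{(online-AGM).}\end{cases}$$

- *For $\kappa>0$,*

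$$F(\overline x)-F(x^*)\le\begin{cases}\dfrac{e^{-\kappa L/4}}2\mathcal R_0^2+\dfrac{\kappa/8+1/4}{1-\rho^L}\displaystyle\sum_{l=1}^L\rho^{L-l}\epsilon_l^2&\text{(online-PGM)}\\[3mm] 2\rho_1^L\mathcal R_0^2+\Big(\dfrac1\kappa+\dfrac12\Big)\displaystyle\sum_{l=1}^L\rho_1^{L-l}\epsilon_l^2&\text{(online-AGM).}\end{cases}$$

*Here $\rho=1-\kappa/4$, $\rho_1=(1+\sqrt\kappa/4)^{-2}$, $\mathcal R_0=\|x^{(init)}-x^*\|$, $D_{\mathcal X}$ is the diameter of $\mathcal X$, and*

$$\epsilon_l^2=\sum_{t=1}^T\Big(\sum_{s\in\widetilde W_t}h_{s,t}\big\|\widehat\theta_s^{(r(t,l))}-\theta_s^*\big\|\Big)^2,\qquad r(t,l)=\max\{1,\ t-(a+b)(L-l)\}.$$

Splitting the outer sum at $t=(a+b)(L-l)$ gives the source paper's formula for $\epsilon_l$. Its Theorem 1.1 is the statement above with $4$ and $6$ in place of the leading $2$'s for online-AGM, and with $2D_{\mathcal X}$ in place of $D_{\mathcal X}$ in the first bound.

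### 1.3 CONTRIBUTIONS

The only earlier proof of the theorem that we know is the source paper's. We replace its parts as follows.

| Task | Source paper | This paper |
|---|---|---|
| Online implementation | Graph simulation (Theorem C.1) and an encoding of the iterates as states | One inequality for $r(t,l)$ |
| Gradient error | $(\delta,m,M)$-oracles and a quoted conversion result (Proposition B.1) | One inner product, in Lemma 3.2 |
| PGM | A quoted theorem for $\kappa=0$, a separate proof for $\kappa>0$ | One substitution in Lemma 3.2 |
| AGM | Estimate-sequence induction (Lemma B.1) and two quoted growth estimates | Two substitutions in Lemma 3.2, a potential, and one identity for the weights |

**Constants.** The original argument falls short of its statement in two places.

- For online-AGM with $\kappa=0$, its Corollary C.1 gives the error coefficient $8D_{\mathcal X}/L^2$. We obtain the stated $4D_{\mathcal X}/L^2$ because a difference of values incurs the gradient error only once.
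- For online-PGM with $\kappa>0$, its Theorem B.1 with $M=2$ gives $e^{-\kappa L/4}\mathcal R_0^2$, without the factor $\frac12$. Our main argument gives this factor for $L\ge3$. Appendix A supplies it for $L\le2$ and is needed for nothing else.

### 1.4 NOTATIONS

On vectors, subscripts index time and superscripts index iterations. Norms of decisions and gradients are Euclidean, and $\mathsf{Proj}$ is the projection onto $\mathcal X$, which acts block by block. We put $\Delta_l=F(x^{(l)})-F(x^*)$, $\mathcal R_l=\|x^{(l)}-x^*\|$, and

$$(m,M,\delta_l)=\begin{cases}(0,\ 1,\ D_{\mathcal X}\epsilon_l)&\kappa=0\\ \big(\kappa/2,\ 2,\ (1/\kappa+1/2)\epsilon_l^2\big)&\kappa>0.\end{cases}$$

In both cases $m/M=\kappa/4$.

## 2 CONNECTIONS WITH PREVIOUS WORKS

We invoke no result from the works below, but we use several of their ideas.

**Online optimization with prediction.** Computing offline iterates along diagonals of a time–iteration table is due to Li et al. (2021). Li & Li (2020) interpret prediction error as gradient error. Lemma 3.1 is their observation, applied to the source paper's schedule.

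**Accelerated methods.** The offline accelerated method is that of Nesterov (2005), in the form of Devolder et al. (2013). The closest precedent for Section 4.2 is Tseng (2008), who analyzes such methods with exact gradients and without strong convexity. Our potential and auxiliary point follow that line of work, and we claim no new mechanism for acceleration. With exact gradients, $\kappa=0$ and $w=u$, Lemma 3.2 is the standard inequality that Beck & Teboulle (2009) apply at the previous iterate and at the optimum. Leaving $w$ free lets it serve both of our algorithms. See Bansal & Gupta (2019) for potential-function proofs, and Wilson et al. (2016) for their relation to estimate sequences.

**Inexact gradients.** The absorption of errors by Young's inequality comes from Devolder et al. (2013). Cohen et al. (2018) keep errors as inner products in a duality-gap analysis. Their method differs from online-AGM on constrained domains, and they treat strong convexity separately.

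**Smoothness on a subset.** Sharp constants for gradient methods are usually derived from interpolation inequalities valid on the whole space (Taylor et al., 2017). Drori (2018) shows that these can fail on a convex subset. Appendix A therefore works from Eq. 1 alone.

## 3 TWO INGREDIENTS IN THE PROOF

### 3.1 FROM ONLINE ROUNDS TO OFFLINE ITERATIONS

Both algorithms start from $x^{(0)}=x^{(init)}$ and, for $l=1,\dots,L$, take a step from a point $y^{(l)}$:

$$g_t^{(l)}=\sum_{s\in\widetilde W_t}\frac{\partial f_s}{\partial x_t}\big(y^{(l)}_{W_s};\widehat\theta_s^{(r(t,l))}\big),\qquad x^{(l)}=\mathsf{Proj}\big(y^{(l)}-g^{(l)}/M\big).$$

**Online-PGM** uses $y^{(l)}=x^{(l-1)}$ and outputs $\overline x=\frac1S\sum_{l=1}^L\rho^{L-l}x^{(l)}$, where $S=\sum_{l=1}^L\rho^{L-l}$.

**Online-AGM** uses the weights $\alpha_l>0$ determined by

$$A_0=0,\qquad A_l=A_{l-1}+\alpha_l,\qquad M\alpha_l^2=A_l(M+mA_{l-1}), \tag{2}$$

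so that $A_1=1$. Starting from $z^{(0)}=x^{(0)}$ and $v^{(0)}=-Mx^{(0)}$, it sets

$$y^{(l)}=\frac{A_{l-1}x^{(l-1)}+\alpha_lz^{(l-1)}}{A_l},\quad v^{(l)}=v^{(l-1)}+\alpha_l\big(g^{(l)}-my^{(l)}\big),\quad z^{(l)}=\mathsf{Proj}\Big(\frac{-v^{(l)}}{M+mA_l}\Big),$$

and outputs $\overline x=x^{(L)}$. All the points $x^{(l)},y^{(l)},z^{(l)}$ lie in $\mathcal X$.

Call block $t$ of $x^{(l)}$, together with block $t$ of $v^{(l)}$ and $z^{(l)}$ for online-AGM, *entry $(t,l)$*. It is computed in round $r(t,l)$, and each round proceeds in increasing order of $l\ge0$. This is Algorithm 3 of the source paper, whose $\tilde v$ is our $v$.

**Lemma 3.1.** *The schedule uses only available data and determines $\overline x_t$ by round $t$. Moreover, $\|g^{(l)}-\nabla F(y^{(l)})\|\le\epsilon_l$.*

*Proof.* Entry $(t,0)$ is available because $t\le r(t,0)+k$. For $l\ge1$, entry $(t,l)$ needs only the current prediction and entries $(s,l-1)$ with $s\le t+a+b$. These are already computed, since $r(s,l-1)\le r(t,l)$. The output is on time because $r(t,l)\le t$. For the error bound, apply Assumption 1.1 to each term of $g_t^{(l)}$, then square and sum over $t$. $\square$

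### 3.2 ONE PROJECTED STEP WITH AN INEXACT GRADIENT

If $p$ minimizes over $\mathcal X$ a quadratic $q$ with Hessian $\beta I$, then $\langle\nabla q(p),w-p\rangle\ge0$ for $w\in\mathcal X$. Hence

$$q(w)-q(p)\ge\frac\beta2\|w-p\|^2,\qquad w\in\mathcal X. \tag{3}$$

**Lemma 3.2.** *Write $(x,y,g)=(x^{(l)},y^{(l)},g^{(l)})$. For all $u,w\in\mathcal X$,*

$$F(x)-F(u)\le\langle g,w-u\rangle+\frac M2\|w-y\|^2-\frac M2\|w-x\|^2-\frac m2\|u-y\|^2+\delta_l.$$

*Proof.* Use Eq. 1 at $y$ to bound $F(x)$ from above and $F(u)$ from below. With Lemma 3.1, this gives

$$F(x)-F(u)\le\langle g,x-u\rangle+\frac12\|x-y\|^2-\frac\kappa2\|u-y\|^2+\epsilon_l\|x-u\|.$$

If $\kappa=0$, the last term is at most $\delta_l$. If $\kappa>0$, it is at most

$$\epsilon_l\|x-y\|+\epsilon_l\|u-y\|\le\frac12\|x-y\|^2+\frac\kappa4\|u-y\|^2+\delta_l.$$

This proves the lemma for $w=x$. Since $x$ minimizes $\langle g,\cdot\rangle+\frac M2\|\cdot-y\|^2$ over $\mathcal X$, Eq. 3 extends it to every $w$. $\square$

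## 4 PERFORMANCE OF THE ALGORITHMS

We now prove Theorem 1.1. By Lemma 3.1, only the regret bounds remain.

### 4.1 ONLINE-PGM

Lemma 3.2 with $u=w=x^*$ reads

$$\Delta_l+\frac M2\mathcal R_l^2\le\rho\,\frac M2\mathcal R_{l-1}^2+\delta_l. \tag{4}$$

Multiply by $\rho^{L-l}$ and sum. By convexity of $F$,

$$F(\overline x)-F(x^*)\le\frac1S\sum_{l=1}^L\rho^{L-l}\Delta_l\le\frac{M\rho^L}{2S}\mathcal R_0^2+\frac1S\sum_{l=1}^L\rho^{L-l}\delta_l. \tag{5}$$

For $\kappa=0$, we have $M=\rho=1$ and $S=L$, which is the claim.

For $\kappa>0$, we have $1/S=(\kappa/4)/(1-\rho^L)$, so the error term is the stated one. If $L\ge3$, then $S\ge1+\frac34+\frac9{16}>2$, so the coefficient of $\mathcal R_0^2$ is at most $\frac12\rho^L\le\frac12e^{-\kappa L/4}$. Appendix A obtains the coefficient $\frac12\rho^L$ for $L\le2$.

### 4.2 ONLINE-AGM

Take $w=(A_{l-1}x^{(l-1)}+\alpha_lz^{(l)})/A_l\in\mathcal X$, so that $w-y^{(l)}=\frac{\alpha_l}{A_l}(z^{(l)}-z^{(l-1)})$. Add $A_{l-1}$ times Lemma 3.2 at $u=x^{(l-1)}$ to $\alpha_l$ times Lemma 3.2 at $u=x^*$. Using Eq. 2 and discarding nonpositive terms, we get

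$$A_l\Delta_l-A_{l-1}\Delta_{l-1}-A_l\delta_l\le\frac{M+mA_{l-1}}2\|z^{(l)}-z^{(l-1)}\|^2+\alpha_l\langle g^{(l)},z^{(l)}-x^*\rangle-\frac{m\alpha_l}2\|x^*-y^{(l)}\|^2. \tag{6}$$

By definition, $z^{(l)}$ minimizes $Q_l(u)=\langle v^{(l)},u\rangle+\frac{M+mA_l}2\|u\|^2$ over $\mathcal X$. Put $P_l=Q_l(x^*)-Q_l(z^{(l)})\ge0$, and note that $P_0=\frac M2\mathcal R_0^2$. The increment $q_l=Q_l-Q_{l-1}$ equals $\alpha_l\langle g^{(l)},\cdot\rangle+\frac{m\alpha_l}2\|\cdot-y^{(l)}\|^2$ up to an additive constant. So, by Eq. 3 for $Q_{l-1}$, the right side of Eq. 6 is at most

$$\big[Q_{l-1}(z^{(l)})-Q_{l-1}(z^{(l-1)})\big]+\big[q_l(z^{(l)})-q_l(x^*)\big]=P_{l-1}-P_l.$$

Summing over $l$ gives

$$\Delta_L\le\frac{M\mathcal R_0^2}{2A_L}+\sum_{l=1}^L\frac{A_l}{A_L}\delta_l. \tag{7}$$

It remains to estimate the weights. By Eq. 2,

$$\sqrt{A_l}-\sqrt{A_{l-1}}=\frac{\sqrt{A_l}}{\sqrt{A_l}+\sqrt{A_{l-1}}}\,\sqrt{1+\frac\kappa4A_{l-1}},$$

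and the first factor on the right lies in $[\frac12,1]$.

- For $\kappa=0$, this gives $l^2/4\le A_l\le l^2$.
- For $\kappa>0$, it gives $\sqrt{A_l}\ge(1+\sqrt\kappa/4)\sqrt{A_{l-1}}$. Hence $A_l/A_L\le\rho_1^{L-l}$, and $1/A_L=A_1/A_L\le\rho_1^{L-1}\le2\rho_1^L$.

Substituting in Eq. 7 yields both bounds. $\square$

## REFERENCES

Anonymous. Online convex optimization with prediction through accelerated gradient descent. Manuscript, n.d.

N. Bansal and A. Gupta. Potential-function proofs for gradient methods. *Theory of Computing*, 15, 2019. arXiv:1712.04581.

A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1), 2009.

M. B. Cohen, J. Diakonikolas, and L. Orecchia. On acceleration with noise-corrupted gradients. *ICML*, 2018. arXiv:1805.12591.

O. Devolder, F. Glineur, and Y. Nesterov. First-order methods with inexact oracle: the strongly convex case. CORE Discussion Paper, 2013.

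Y. Drori. On the properties of convex functions over open sets. arXiv:1812.02419, 2018.

Y. Li and N. Li. Leveraging predictions in smoothed online convex optimization via gradient-based algorithms. *NeurIPS*, 2020. arXiv:2011.12539.

Y. Li, G. Qu, and N. Li. Online optimization with predictions and switching costs: fast algorithms and the fundamental limit. *IEEE Transactions on Automatic Control*, 66(10), 2021. arXiv:1801.07780.

Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103, 2005.

A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161, 2017.

P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

A. C. Wilson, B. Recht, and M. I. Jordan. A Lyapunov analysis of momentum methods in optimization. arXiv:1611.02635, 2016.

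## A ADDITIONAL RESULT FOR SECTION 4.1

We recover the factor $\frac12$ for online-PGM when $\kappa>0$ and $L\le2$.

**Lemma A.1.** *For $x,y,u\in\mathcal X$ and $c=(y+u)/2$,*

$$F(x)-F(u)\le\langle\nabla F(y),x-u\rangle+K,\qquad K=\|x-c\|^2-\frac\kappa4\|y-u\|^2-\frac\kappa2\|x-u\|^2.$$

*Proof.* Let $\ell_p=F(p)+\langle\nabla F(p),\cdot-p\rangle$. By Eq. 1, the affine function $\ell_u-\ell_x$ is at most $\frac12\|x-c\|^2-\frac\kappa8\|y-u\|^2$ at $c$, and at least $\frac\kappa2\|x-u\|^2$ at $u$. Its value at $y=2c-u$ is therefore at most $K$.

For $0<\lambda\le1$, apply this to $x_\lambda=y+\lambda(x-y)$ and $u_\lambda=y+\lambda(u-y)$, which turns $K$ into $\lambda^2K$. The function $\psi(\lambda)=(F(x_\lambda)-F(u_\lambda))/\lambda$ thus satisfies

$$\psi'(\lambda)=\frac{\ell_{u_\lambda}(y)-\ell_{x_\lambda}(y)}{\lambda^2}\le K.$$

Hence $\psi(1)\le\psi(0^+)+K$, and $\psi(0^+)=\langle\nabla F(y),x-u\rangle$. $\square$

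Take $(x,y,u)=(x^{(l)},x^{(l-1)},x^*)$. Since $M=2$, optimality of the projection gives

$$\langle g^{(l)},x-u\rangle\le2\langle y-x,x-u\rangle=\tfrac12\mathcal R_{l-1}^2-2\|x-c\|^2.$$

Lemmas A.1 and 3.1 now yield

$$\Delta_l\le\frac12\Big(1-\frac\kappa2\Big)\mathcal R_{l-1}^2+\epsilon_l\mathcal R_l-\frac\kappa2\mathcal R_l^2\le\frac{\rho^2\mathcal R_{l-1}^2+\delta_l}2,$$

because $1-\kappa/2\le\rho^2$ and $\epsilon_l\mathcal R_l-\frac\kappa2\mathcal R_l^2\le\epsilon_l^2/(2\kappa)$.

For $L=1$, this gives $\Delta_1\le\frac12\rho\mathcal R_0^2+\delta_1$. For $L=2$, Eq. 4 gives $\mathcal R_1^2\le\mathcal R_0^2+\delta_1$, so

$$\frac{\rho\Delta_1+\Delta_2}{1+\rho}\le\frac{\rho^2}2\mathcal R_0^2+\frac{\rho\delta_1+\delta_2}{1+\rho}.$$

In both cases Eq. 5 holds with $\frac12\rho^L$ as the coefficient of $\mathcal R_0^2$, as required. $\square$
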